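\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newdefinition{remark}{Remark}
\newdefinition{problem}{Problem}

\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\Sb}{\mathcal S}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Competitive decentralised adaptive-gain control of SIS epidemics\\ on reciprocal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decentralised adaptive gains can eliminate a disease from the Susceptible--Infected--Susceptible (SIS) network model without knowledge of the network. We ask whether they can do so at close to the least possible cost, and whether the nodes can decide for themselves which of them need control. We answer both questions for reciprocal networks, whose (possibly time-varying) infection matrix is symmetric once each row is multiplied by a weight known to that node. Each node fills an account at a rate computed from its own prevalence and incidence, and applies the strongest intervention that the account pays for. The schedules of interventions must be monotone, but may have fixed charges and non-convex costs. For every $\eps\in(0,1)$ and every static allocation with reproduction number at most $1-\eps$, the disease is eliminated at no more than $1+1/\eps$ times the cost of that allocation, plus a term that vanishes with the adaptation rate. With a sufficiently wide dead zone, the number of nodes that apply any control is within the same factor of the least number whose removal gives reproduction number at most $1-\eps$. No deterministic decentralised law shared by all nodes has a smaller factor. Without reciprocity, no controller that is ignorant of the network has any constant factor. Finally, we consider the exact stochastic model, with $n$ populations of equal size, equal recovery rates and a constant symmetric infection matrix. With high probability, isolating each population at its $K$th case attains a factor $O(\eps^{-2})$, up to a term for the initial cases, if $K$ is at least a large constant times $\eps^{-2}\log n$ and at most half the population size.
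\end{abstract}

\end{frontmatter}

\section{Introduction}

The Susceptible--Infected--Susceptible (SIS) network model describes a disease that confers no immunity and spreads among $n$ interacting populations~\cite{LY}. The disease persists if the reproduction number exceeds one, and dies out otherwise. Interventions that lower this number are expensive, and the network that determines it is seldom known. One would therefore like to eliminate the disease cheaply and with little information.

One line of work minimises the cost of a static intervention on a known network. For suitable continuous costs this is a geometric program~\cite{Preciado}, which the nodes can also solve by exchanging messages~\cite{Enyioha}. Choosing the fewest nodes or edges to remove is NP-hard~\cite{VanMieghem}. For undirected networks, Saha et al.~\cite{Saha} approximate this problem within a factor $O(\log n)$, where the comparison is with a solution that meets the threshold with a fixed margin. When the network is unknown, a planner may first learn it from infection data~\cite{Elahi}, or learn which nodes have high degree~\cite{Sridhar}.

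A second line of work uses feedback from local measurements. A broad class of memoryless local controllers can reduce an endemic disease but cannot eliminate it~\cite{YePH}; see~\cite{Gracy} for recent work on such controllers with two viruses. Adaptive gains are not subject to this obstruction~\cite{Xu,Sun,Walsh}. In particular, Walsh, Ye, Anderson and Sun~\cite{Walsh} let each node lower its infection rate, or raise its recovery rate, according to the integral of a power of its own prevalence. They prove that the disease is eliminated with positive and finite limiting gains, and they characterise the sets of nodes that it suffices to control. Their motivation is to avoid intervening much more than necessary, but their results do not compare the limiting gains with an optimal allocation. Moreover, their control set is chosen by a central algorithm that needs the whole network and has no approximation guarantee. They describe this need for knowledge as the trade-off for controlling only some nodes~\cite[Remark~4]{Walsh}, and leave the minimisation of the control set open.

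This paper shows that, on reciprocal networks, one decentralised law provides both a cost guarantee and a choice of control set. Reciprocity means that $w_ib_{ij}=w_jb_{ji}$, where $b_{ij}$ are the infection rates and $w_i$ is a weight, typically the population size, known to node $i$. Node $i$ measures its own prevalence and incidence and does not communicate. Our results are as follows.

\begin{enumerate}
\item \emph{Cost (Theorem~\ref{thm:main}).} Let each node have any monotone schedule of interventions, and compare with any static allocation whose reproduction number is at most $1-\eps$. The disease is eliminated at no more than $1+1/\eps$ times the cost of that allocation, plus a term that vanishes with the adaptation rate. The law does not depend on $\eps$, and the factor does not depend on the network, which may vary in time.

\item \emph{Control set (Theorem~\ref{thm:select}).} With a wide enough dead zone, at most $(1+1/\eps)k_\eps$ nodes ever apply control. Here $k_\eps$ is the least number of nodes whose removal gives a reproduction number of at most $1-\eps$.

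\item \emph{Limits (Theorem~\ref{thm:lower}).} The factor $1+1/\eps$ is the best possible for deterministic decentralised laws shared by all nodes. On time-varying networks, even a deterministic central controller that sees the current network cannot beat $\lceil1/\eps\rceil$. Without reciprocity, a controller that does not know the network may have to control half of the nodes when one would suffice.

\item \emph{Finite populations (Theorem~\ref{thm:stoch}).} Consider the exact Markov chain with a constant symmetric infection matrix, equal recovery rates and populations of equal size $N$. Isolate each population at its $K$th case, where $K\le N/2$ is at least a large constant times $\eps^{-2}\log n$. With high probability, $O(\eps^{-2}k_\eps)$ populations are isolated, up to a term for the initial cases. Triggers of this kind have been studied on random networks of cities~\cite{Bezborodov}. Our bound holds for every symmetric network and compares with the best choice for that network.
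\end{enumerate}

The charging argument behind the first result comes from algorithms for covering problems, due to Bar-Yehuda and Even~\cite{BYE} and, for general costs and online constraints, Koufogiannakis and Young~\cite{KY}. Those algorithms spend equally on all variables of a violated constraint and lose a factor equal to the number of variables, which here is $n$. Our observation is that the epidemic supplies a better way to divide the spending, and that each node can measure its share. The proof joins this to a storage function in the sense of Willems~\cite{Willems}. Comparison with a slightly handicapped optimum goes back to Sleator and Tarjan~\cite{ST}.

Section~\ref{sec:model} gives the model and the problems. Sections~\ref{sec:full} and~\ref{sec:partial} treat the cost and the control set, respectively. Section~\ref{sec:stoch} treats finite populations, and Section~\ref{sec:con} concludes.

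\subsection{Notation}
Let $\V=\{1,\dots,n\}$ and $\Xi_n=[0,1]^n$. The all-ones vector is $\one$, and $\one_{\U}$ is the indicator vector of $\U\subseteq\V$. Subscripts such as $x_\U$ and $B_{\U\Sb}$ denote subvectors and submatrices. Vector inequalities are entrywise. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $u_+=\max\{u,0\}$.

\section{SIS Network Model and Problem Motivation}\label{sec:model}

\subsection{The Controlled SIS Network Model}

Let $x_i(t)\in[0,1]$ be the prevalence in population $i$. We consider
\begin{equation}\label{eq:sis}
\dot x_i=-r_id_ix_i+\nu_i,\qquad
\nu_i=(1-x_i)\,g_iq_i\sum_{j=1}^n b_{ij}(t)\,q_jx_j ,
\end{equation}
where $d_i>0$ is the recovery rate, $b_{ij}(t)\ge0$ is the infection rate from $j$ to $i$, and $\nu_i$ is the incidence. The \emph{infection gain} $g_i\in(0,1]$ and the \emph{recovery gain} $r_i\ge1$ are the two controls of~\cite{Walsh}. We also allow a \emph{contact gain} $q_i\in[0,1]$, which acts in both directions, so that $q_i=0$ removes node $i$ from the network. Without control, all gains equal one.

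\begin{assumption}[Reciprocity]\label{ass:rec}
The matrix $B(t)=(b_{ij}(t))$ is bounded and piecewise continuous. There are constants $w_i>0$, with $w_i$ known to node $i$, such that $w_ib_{ij}(t)=w_jb_{ji}(t)$ for all $i,j,t$.
\end{assumption}

For example, let populations of sizes $N_i$ and $N_j$ meet at total rate $c_{ij}=c_{ji}$, and let population $i$ have susceptibility $\sigma_i$ and infectivity $\iota_i$. Then $b_{ij}=\sigma_ic_{ij}\iota_j/N_i$, and the assumption holds with $w_i=N_i\iota_i/\sigma_i$. We do not assume that the network is connected.

For constant vectors $g,r>0$ and $q\ge0$, define the reproduction number
\[
\R(g,r,q)=\sup_{t\ge0}\ \rho\Big(\diag\Big(\frac{g_iq_i}{r_id_i}\Big)B(t)\diag(q_i)\Big).
\]
We put $\R_0=\R(\one,\one,\one)$ and assume throughout that $\R_0>1$. Let $M(t)$ be the symmetric matrix with entries $w_ib_{ij}(t)/\sqrt{w_id_iw_jd_j}$.

\begin{lemma}\label{lem:form}
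Under Assumption~\ref{ass:rec}, $\R(g,r,q)=\sup_t\|JM(t)J\|$, where $J=\diag(q_i\sqrt{g_i/r_i})$. Moreover, for all $z\in\mathbb R^n$ and $t\ge0$,
\begin{equation}\label{eq:form}
\sum_{i,j}w_ib_{ij}(t)q_iq_jz_iz_j\le\R(g,r,q)\sum_i\frac{w_ir_id_i}{g_i}z_i^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be the symmetric matrix $(w_ib_{ij}(t)q_iq_j)$ and let $P=\diag(w_ir_id_i/g_i)$. The matrix in the definition of $\R$ is $P^{-1}A$. It is similar to the symmetric matrix $P^{-1/2}AP^{-1/2}=JM(t)J$, whose norm equals its spectral radius. Both claims follow.
\end{proof}

\subsection{Problem Motivation}

Real interventions come in stages and carry set-up costs, so we do not assume that costs are convex or that gains vary continuously. We describe the options of node $i$ by a \emph{schedule}: $(g_i(s),r_i(s),q_i(s))$ is the intervention that it can afford with a budget $s\ge0$.

\begin{assumption}[Schedules]\label{ass:sch}
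The functions $g_i:[0,\infty)\to(0,1]$ and $q_i:[0,\infty)\to[0,1]$ are nonincreasing, and $r_i:[0,\infty)\to[1,\infty)$ is nondecreasing. Each is right-continuous and, on every bounded interval, Lipschitz between finitely many jumps.
\end{assumption}

Step functions describe staged interventions, and a constant schedule describes a node that cannot be controlled. Different nodes may use different kinds of gain. A static allocation is a vector $s^*\ge0$ of budgets, and its cost is $\sum_is_i^*$. As in~\cite{Preciado,Saha}, cost refers to the level of intervention and not to its duration.

\begin{problem}\label{prob:cost}
Find a decentralised law for the budgets that eliminates the disease, at a cost within a network-independent factor of every static allocation with reproduction number at most $1-\eps$.
\end{problem}

For constant irreducible $B$, a set $\Sb$ is a viable control set exactly when removing it leaves a reproduction number below one~\cite[Theorems~4 and~5]{Walsh}. For $\eps\in(0,1)$ we accordingly define
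\[
k_\eps=\min\big\{|\Sb|:\ \Sb\subseteq\V,\ \R(\one,\one,\one_{\V\setminus\Sb})\le1-\eps\big\}.
\]
For constant irreducible $B$ and small enough $\eps$, this is the minimum sought in~\cite{Walsh}.

\begin{problem}\label{prob:set}
Find a decentralised law that eliminates the disease, and under which the number of nodes that ever apply control is within a network-independent factor of $k_\eps$.
\end{problem}

Section~\ref{ssec:lower} explains why both problems include the margin $\eps$.

\section{Full Network Control}\label{sec:full}

\subsection{The Adaptive Law}

Node $i$ keeps an account $s_i(t)$ and applies the gains $g_i(s_i(t))$, $r_i(s_i(t))$ and $q_i(s_i(t))$ in~\eqref{eq:sis}. With a common adaptation rate $\alpha>0$, the accounts obey
\begin{equation}\label{eq:law}
\dot s_i=\alpha\phi_i,\quad s_i(0)=0,\qquad
\phi_i=\sum_{j=1}^nw_ib_{ij}(t)\,q_iq_jx_ix_j .
\end{equation}
The signal $\phi_i$ measures how often the infected members of population $i$ meet other infected individuals. Although its definition involves the network, \eqref{eq:sis} shows that
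\begin{equation}\label{eq:local}
\phi_i=\frac{w_i\,x_i\,\nu_i}{g_i\,(1-x_i)}\qquad\text{whenever }x_i<1 .
\end{equation}
Thus node $i$ needs only its weight, its gain, its prevalence and its incidence.

The useful feature of $\phi_i$ is that each contact is charged equally to its two ends. On a star without self-loops, for instance, the account of the hub is the sum of the accounts of the leaves, however similar the prevalences may be.

\begin{remark}
The laws of~\cite{Walsh} use $x_i$ alone. Ours also uses $w_i$ and either $\nu_i$ or $d_i$, since $\nu_i=\dot x_i+r_id_ix_i$. If $g_i\equiv1$ and $x_i(0)<1$, then with $\Psi(u)=-u-\ln(1-u)$,
\[
s_i(t)=\alpha w_i\Big(\Psi(x_i(t))-\Psi(x_i(0))+\int_0^t\frac{r_id_ix_i^2}{1-x_i}\,dt'\Big).
\]
So the account is a weighted version of the integral of $x_i^2$ used in~\cite{Walsh}, together with a memoryless term. \hfill$\triangle$
\end{remark}

\begin{lemma}\label{lem:wp}
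Under Assumptions~\ref{ass:rec} and~\ref{ass:sch}, the system \eqref{eq:sis}, \eqref{eq:law} has a unique solution on $[0,\infty)$ for every $x(0)\in\Xi_n$. It satisfies $0\le x_i(t)<1$ for all $i$ and $t>0$.
\end{lemma}
\begin{proof}
Until some account reaches the next jump of its schedule, the vector field is locally Lipschitz in $(x,s)$. It does not point out of $\Xi_n$, so $x$ stays in $\Xi_n$, and each $\dot s_i$ is nonnegative and bounded. Hence only finitely many jumps are reached in finite time, each of them once, and we restart the solution at each. Finally, $y=1-x_i$ satisfies $\dot y\ge d_i-(d_i+\sup_t\sum_jb_{ij}(t))y$, so $y(t)>0$ for $t>0$.
\end{proof}

\subsection{The Cost Guarantee}

Define the storage functions $E_i(t)=\frac12w_ix_i(t)^2$ and $E=\sum_iE_i$. The next theorem solves Problem~\ref{prob:cost}. On a first reading one may take $\gamma_i=g_i(s_i^*)$; larger values will be useful in Section~\ref{sec:partial}.

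\begin{theorem}\label{thm:main}
Consider \eqref{eq:sis}, \eqref{eq:law} under Assumptions~\ref{ass:rec} and~\ref{ass:sch}. Let $\eps\in(0,1)$ and $s^*\ge0$, and put $r_i^*=r_i(s_i^*)$ and $q_i^*=q_i(s_i^*)$. Suppose that $\R(\gamma,r^*,q^*)\le1-\eps$ for some numbers $\gamma_i\ge g_i(s_i^*)$. Then, for every $\alpha>0$ and $x(0)\in\Xi_n$, we have $x(t)\to0$, and the accounts converge to limits $\bar s_i$ with
\begin{equation}\label{eq:main}
\sum_i\bar s_i\le\Big(1+\frac1\eps\Big)\sum_is_i^*
+\frac{1-\eps}{\eps}\sum_i\frac1{\gamma_i}\min\Big\{\frac{\alpha w_i}2,\ \alpha E_i(0)+s_i^*\Big\}.
\end{equation}
The infection gains have positive limits and the recovery gains have finite limits. Moreover, for all $T\ge0$,
\begin{equation}\label{eq:burden}
E(T)+\int_0^T\sum_iw_id_ix_i^2\,dt\le E(0)+\frac1\alpha\sum_i\bar s_i .
\end{equation}
\end{theorem}

\begin{proof}
Let $t_i=\inf\{t\ge0:s_i(t)\ge s_i^*\}\in[0,\infty]$. The set $\mathcal A(t)=\{i:t_i\le t\}$ consists of the nodes that have caught up with the allocation $s^*$. Put
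\[
\Phi_+=\sum_{i\in\mathcal A(t)}\phi_i,\qquad \Phi_-=\sum_{i\notin\mathcal A(t)}\phi_i .
\]
We will bound the spending of the first group by that of the second.

By Assumption~\ref{ass:rec}, the terms $f_{ij}=w_ib_{ij}q_iq_jx_ix_j\ge0$ are symmetric in $i$ and $j$. Hence the sum of $f_{ij}$ over $i\in\mathcal A$ and $j\notin\mathcal A$ is at most $\Phi_-$. For $i\in\mathcal A$, monotonicity of the schedules gives $g_i\le\gamma_i$, $r_i\ge r_i^*$ and $q_i\le q_i^*$. Apply~\eqref{eq:form} with the gains $(\gamma,r^*,q^*)$ to the vector that equals $x$ on $\mathcal A$ and zero elsewhere. This bounds the sum of $f_{ij}$ over $i,j\in\mathcal A$, and we obtain
\begin{equation}\label{eq:split}
\Phi_+\le\Phi_-+(1-\eps)\sum_{i\in\mathcal A}\frac{w_ir_i^*d_i}{\gamma_i}x_i^2 .
\end{equation}

Multiplying~\eqref{eq:sis} by $w_ix_i$ gives, for almost every $t$,
\begin{equation}\label{eq:storage}
\dot E_i=-w_ir_id_ix_i^2+(1-x_i)g_i\phi_i .
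\end{equation}
For $i\in\mathcal A$ it follows that $w_ir_i^*d_ix_i^2/\gamma_i\le\phi_i-\dot E_i/\gamma_i$. Substituting in~\eqref{eq:split},
\[
\eps\,\Phi_+\le\Phi_--(1-\eps)\sum_{i\in\mathcal A}\frac{\dot E_i}{\gamma_i}.
\]
We multiply by $\alpha$ and integrate over $[0,T]$. Node $i$ contributes to $\Phi_-$ before $t_i$ and to $\Phi_+$ afterwards. Since $E_i(T)\ge0$, we get
\begin{equation}\label{eq:charge}
\eps\sum_i\big(s_i(T)-s_i^*\big)_+\le\sum_i\min\{s_i(T),s_i^*\}
+(1-\eps)\sum_{i:\,t_i\le T}\frac{\alpha E_i(t_i)}{\gamma_i}.
\end{equation}
Clearly $E_i(t_i)\le w_i/2$. Also $\dot E_i\le\phi_i$ by~\eqref{eq:storage}, so $\alpha E_i(t_i)\le\alpha E_i(0)+s_i(t_i)=\alpha E_i(0)+s_i^*$. As $s_i\le s_i^*+(s_i-s_i^*)_+$, the right side of~\eqref{eq:main} bounds $\sum_is_i(T)$ for every $T$. The accounts are nondecreasing, so they converge and~\eqref{eq:main} holds.

The gains are monotone in time, with $g_i\ge g_i(\bar s_i)>0$ and $r_i\le r_i(\bar s_i)<\infty$. Finally, \eqref{eq:storage} gives $\dot E_i\le-2d_iE_i+\phi_i$, where $\int_0^\infty\phi_i\,dt=\bar s_i/\alpha<\infty$. Hence $E_i(t)\to0$. Integrating the same inequality and summing over $i$ gives~\eqref{eq:burden}.
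\end{proof}

In particular, the law eliminates the disease whenever some static allocation has reproduction number below one. The two terms in the minimum in~\eqref{eq:main} correspond to slow and fast adaptation.

\begin{corollary}\label{cor:two}
Under Assumptions~\ref{ass:rec} and~\ref{ass:sch}, let $s^*$ be a static allocation of cost $c^*$ and reproduction number at most $1-\eps$.
\begin{enumerate}
\item For every $x(0)\in\Xi_n$,
\[
\sum_i\bar s_i\le\Big(1+\frac1\eps\Big)c^*+\frac{\alpha}{2\eps}\sum_i\frac{w_i}{g_i(s_i^*)} .
\]
\item If $s^*$ uses only recovery and contact gains, then for all $T\ge0$,
\[
\sum_i\bar s_i\le\frac{2c^*+(1-\eps)\alpha E(0)}{\eps},\qquad
E(T)+\int_0^T\sum_iw_id_ix_i^2\,dt\le\frac1\eps\Big(E(0)+\frac{2c^*}{\alpha}\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\gamma_i=g_i(s_i^*)$. Use the first term of the minimum for Item~1. For Item~2, use the second term with $\gamma_i=1$, and then~\eqref{eq:burden}.
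\end{proof}

A small $\alpha$ makes the additive term in Item~1 small, but lets the disease circulate for longer. Item~2 shows that waiting is unnecessary when recovery or contact gains are used. For any $\alpha\le c^*/E(0)$ the cost is at most $3c^*/\eps$. At the upper end of this range $E(t)$ never exceeds $3E(0)/\eps$, whatever the values of $n$ and $\R_0$.

\begin{remark}[Robustness]
Suppose only that $w_ib_{ij}\le\kappa w_jb_{ji}$ for all $i,j,t$, and compute $\R$ from the reciprocal matrix $\frac12(b_{ij}+w_jb_{ji}/w_i)$. This leaves the left side of~\eqref{eq:form} unchanged, and replaces $\Phi_-$ by $\kappa\Phi_-$ in~\eqref{eq:split}. The factor $1+1/\eps$ then becomes $1+\kappa/\eps$. Similarly, suppose that the network is reciprocal but that under-reporting gives only $\alpha\phi_i/\kappa\le\dot s_i\le\alpha\phi_i$. Then $\alpha\int_0^{t_i}\phi_i\,dt\le\kappa s_i^*$. The same proof gives the factor $1+\kappa/\eps$, with the last term of~\eqref{eq:main} multiplied by at most $\kappa$. \hfill$\triangle$
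\end{remark}

\section{Partial Network Control}\label{sec:partial}

\subsection{Decentralised Selection of the Control Set}

We now set $\alpha=1$ and give every schedule a dead zone of width $\theta>0$. Node $i$ \emph{switches on} when $s_i$ reaches $\theta$, and $\C$ denotes the set of nodes that ever switch on. With $\beta>0$, each node uses one of the following responses and keeps its other two gains equal to one:
\begin{equation}\label{eq:resp}
\text{(a)}\ \ g_i=e^{-\beta(s_i-\theta)_+};\qquad
\text{(b)}\ \ r_i=1+\beta(s_i-\theta)_+;\qquad
\text{(c)}\ \ q_i=\begin{cases}1,&s_i<\theta,\\0,&s_i\ge\theta.\end{cases}
\end{equation}
After switching on, (a) and (b) read $\dot g_i=-\beta\phi_ig_i$ and $\dot r_i=\beta\phi_i$. These are the two laws of~\cite{Walsh}, driven by the signal~\eqref{eq:local}. Response (c) is isolation. The next theorem solves Problem~\ref{prob:set}.

\begin{theorem}\label{thm:select}
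Consider \eqref{eq:sis}, \eqref{eq:law}, \eqref{eq:resp} under Assumption~\ref{ass:rec}, with $\alpha=1$ and $x(0)\in\Xi_n$. For all $\beta,\theta>0$ we have $x(t)\to0$, and the infection and recovery gains have positive finite limits. Moreover:
\begin{enumerate}
\item Let $0<\eta<\eps<1$. Suppose that $\beta\theta\ge4\R_0^2/\eta^4$, and that $\theta\ge2\R_0^2w_i/\eta^3$ for each node $i$ that uses (a). Then
\begin{equation}\label{eq:count}
|\C|\le\frac{(1+\eta)(1+\eps)\,k_\eps+E(0)/\theta}{\eps-\eta}.
\end{equation}
If all nodes use (c), then~\eqref{eq:count} holds with $\eta=0$ for every $\theta>0$.
\item Given the network, $\beta$ and $\eps$, there is a $\theta_0$ such that $|\C|\le(1+1/\eps)k_\eps$ for all $\theta\ge\theta_0$ and all $x(0)\in\Xi_n$.
\item Suppose that $B$ is constant and irreducible, $x(0)\ne0$, and all nodes use (a) or (b). Then $\R(\one,\one,\one_{\V\setminus\C})<1$, so $\C$ satisfies the condition of~\cite[Theorems~4 and~5]{Walsh}.
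\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<\eta<\eps<1$, let $\Sb$ attain $k_\eps$, and put $a=\eta^2/(4\R_0^2)<1$. For $i\notin\Sb$ take $s_i^*=0$ and $\gamma_i=1$. For $i\in\Sb$, according to its response, take
\begin{align*}
\text{(a)}&\quad s_i^*=\theta+\beta^{-1}\ln(1/a), && \gamma_i=a;\\
\text{(b)}&\quad s_i^*=\theta+\beta^{-1}\big(1/(a\eta)-1\big), && \gamma_i=1/\eta;\\
\text{(c)}&\quad s_i^*=\theta, && \gamma_i=1/\eta.
\end{align*}
For the gains $(\gamma,r^*,q^*)$, the matrix $J$ of Lemma~\ref{lem:form} has $J_{ii}=1$ outside $\Sb$ and $J_{ii}\le\sqrt a$ on $\Sb$. With $\Pi=\diag(\one_{\V\setminus\Sb})$,
\[
\|JM(t)J\|\le\|\Pi M(t)\Pi\|+2\|J-\Pi\|\,\|M(t)\|\le1-\eps+2\sqrt a\,\R_0=1-(\eps-\eta).
\]
So Theorem~\ref{thm:main} applies with margin $\eps-\eta$, for any $\beta$ and $\theta$. This proves the convergence claims.

\emph{Item 1.} For $i\in\Sb$, the condition on $\beta\theta$ gives $s_i^*-\theta\le1/(a\eta\beta)\le\eta\theta$. Consider the $i$th term of the last sum in~\eqref{eq:main}. For $i\notin\Sb$ it is at most $E_i(0)$. For $i\in\Sb$ using (a), it is at most $w_i/(2a)\le\eta\theta$. For the other $i\in\Sb$, it is at most $E_i(0)+\eta(1+\eta)\theta$. Since $\theta|\C|\le\sum_i\bar s_i$, we obtain
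\[
(\eps-\eta)\,\theta|\C|\le(1+\eps-\eta)(1+\eta)\theta k_\eps+\eta(1+\eta)\theta k_\eps+E(0),
\]
which is~\eqref{eq:count}. If all nodes use (c), then $s_i^*=\theta$ on $\Sb$ and neither condition is needed, so we may let $\eta\to0$.

\emph{Item 2.} We have $E(0)\le\frac12\sum_iw_i$. Choose first $\eta$ small and then $\theta_0$ large, so that for $\theta\ge\theta_0$ Item~1 applies and the right side of~\eqref{eq:count} is less than $\lfloor(1+1/\eps)k_\eps\rfloor+1$. The claim follows because $|\C|$ is an integer.

\emph{Item 3.} Let $\bar g$ and $\bar r$ be the limiting gains, and suppose that $\R(\bar g,\bar r,\one)>1$. Then the irreducible Metzler matrix $\diag(\bar g_i)B-\diag(\bar r_id_i)$ has an eigenvalue $\lambda>0$ with a left eigenvector $\omega>0$. As $x(t)\to0$ and the gains converge, $\frac{d}{dt}\omega^\top x\ge\frac\lambda2\omega^\top x$ for all large $t$. Also $x(t)\neq0$, because $\dot x_i\ge-\bar r_id_ix_i$. This contradicts $x(t)\to0$. Hence $\R(\bar g,\bar r,\one)\le1<\R_0$, and $\C$ is nonempty. The gains equal one outside $\C$, and every proper principal submatrix of an irreducible nonnegative matrix has a strictly smaller spectral radius. The claim follows.
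\end{proof}

The conditions in Item~1 do not involve $n$, and an upper bound on $\R_0$ is all that one must know about $B$ to meet them. With (b) or (c), the dead zone need only be large compared with $E(0)$, so a small outbreak can be met early. With (a), our bound requires a wide dead zone.

\subsection{Fundamental Limits}\label{ssec:lower}

We now show what cannot be improved. In this subsection $d_i=w_i=1$, and $x(0)=\xi\one$ for an arbitrary $\xi\in(0,1)$. A \emph{controller} switches node $i$ on at a time $\tau_i\in[0,\infty]$, before which all gains of that node equal one. Afterwards it may vary these gains in any way. The gains at time $t$, and whether $\tau_i\le t$, must be determined by the observations on $[0,t]$. We assume that the closed loop has a unique solution on every interval $[0,T]$, for every network on $\V$. Past incidence is determined by past prevalence and gains, so it need not be listed as an observation. Again, $\C=\{i:\tau_i<\infty\}$.

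\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item For all $0<c<1+1/\eps$ and $c'>0$, there is a constant, symmetric and irreducible $B$ with the following property. If all nodes apply the same deterministic law to their own prevalence, and the disease is eliminated, then $|\C|>c\,k_\eps+c'$.
\item Let $n=k\lceil1/\eps\rceil$ for a positive integer $k$. Suppose that a deterministic controller observes all of $x$ and $B$ up to the present, and eliminates the disease for every symmetric piecewise constant $B(t)$. Then some such $B(t)$ has $k_\eps\le k$ and $|\C|=n$.
\item For every $n\ge2$ there are $n$ constant, positive, non-symmetric matrices $B$, each with $k_\eps=1$, with the following property. If a possibly randomised controller observes all of $x$ but not $B$, and almost surely eliminates the disease for each of them, then $\mathbb E|\C|\ge(n+1)/2$ for one of them.
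\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Choose positive integers $k,m$ with $\eps<k/m<1$ and $1+m/k>c$. After multiplying both by a large integer, we also have $k+m>ck+c'$. Choose $\lambda>1$ with $\lambda(1-k/m)\le1-\eps$. Split $n=k+m$ nodes into sets $\Sb$ and $\U$ of sizes $k$ and $m$. Let $b_{ij}$ equal $0$ on $\Sb\times\Sb$, equal $\lambda/m$ between $\Sb$ and $\U$, and equal $\lambda(1-k/m)/m$ on $\U\times\U$. All row sums of $B$ are $\lambda$, and $\rho(B_{\U\U})\le1-\eps$, so $k_\eps\le k$.

On the network $\frac\lambda n\one\one^\top$, symmetry and uniqueness imply that all nodes have the same trajectory and the same gains. This trajectory also solves the closed loop for any matrix with row sums $\lambda$, and so it is the trajectory for $B$. Therefore either all nodes switch on or none does. In the latter case the disease persists, since $\lambda>1$. Hence $|\C|=k+m>ck_\eps+c'$.

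\emph{Item 2.} We adapt the usual adversary for online covering. Put $m=\lceil1/\eps\rceil\ge2$. Since $1/(m-1)>\eps$, there is a $\lambda>1$ with $\lambda(m-2)/(m-1)\le1-\eps$. Split the nodes into $k$ blocks of size $m$. For $l=0,1,\dots$, call node $i$ \emph{idle} during $[l,l+1)$ if $\tau_i\ge l$, and define $B$ on this interval as follows. In a block with $u\ge2$ idle nodes, put $b_{ij}=\lambda/(u-1)$ for distinct idle $i,j$. In a block with a single idle node $i$, put $b_{ii}=\lambda$. All other entries are zero. The controller is deterministic and causal, so this defines $B(t)$ recursively.

The idle set of each block is eventually constant. If it were nonempty, it would from then on form an uncontrolled SIS network with reproduction number $\lambda>1$ and a positive state, and the disease would persist~\cite{LY}. Hence $|\C|=n$. Now remove from each block a node that is idle for longest. At any time, what remains of the block has spectral radius $0$ or $\lambda(u-2)/(u-1)\le1-\eps$. Thus $k_\eps\le k$.

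\emph{Item 3.} For $u\in\V$, let $B^{(u)}$ have all entries of column $u$ equal to $2$, and all other entries equal to $(1-\eps)/n$. Removing $u$ shows that $k_\eps=1$. Fix the random choices of the controller, and let $\C_u$ be its control set for $B^{(u)}$. We have $u\in\C_u$, since otherwise $\dot x_u\ge-x_u+2(1-x_u)x_u$ at all times and the disease persists.

Let $u\ne u'$, and let $\tau<\infty$ be the first time at which $u$ or $u'$ switches on under $B^{(u)}$. On $[0,\tau]$ we have $x_u=x_{u'}$, so the same trajectory solves the closed loop for $B^{(u')}$. The same decision is therefore taken at time $\tau$ for both matrices. It follows that $u'\in\C_u$ or $u\in\C_{u'}$. Summing over pairs gives $\sum_u|\C_u|\ge n+\binom n2$. Taking expectations and dividing by $n$ completes the proof.
\end{proof}

\begin{remark}[The margin is necessary]
In the network of Item~1, take $k=1$ and $1<\lambda<m/(m-1)$. A single node is then a viable control set, yet all $m+1$ nodes switch on. So no law in that class is within a constant factor of the minimum without a margin. \hfill$\triangle$
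\end{remark}

\section{Finite Populations}\label{sec:stoch}

The model~\eqref{eq:sis} approximates a Markov chain. We now prove a guarantee for the chain itself, for a rule that only counts cases.

\subsection{Model and Result}

Let every population have size $N$, let $d_i=1$, and let $B$ be constant and symmetric, so that $\R_0=\|B\|$. Let $X_i(t)$ be the number of infected individuals in population $i$. Let $Y_i(t)$ be its cumulative number of cases, including the $X_i(0)$ initial ones, where $X(0)$ is deterministic. Fix a positive integer $K$, and isolate each population at its $K$th case:
\[
q_i(t)=1\ \text{ if }Y_i(t)<K,\qquad q_i(t)=0\ \text{ otherwise}.
\]
With $F_i=\sum_jb_{ij}q_jX_j$, infections in population $i$ occur at rate $q_i(1-X_i/N)F_i$, and recoveries occur at rate $X_i$. Each population has at most $K$ new cases, so the disease dies out almost surely. Let $\C$ be the set of populations that are ever isolated.

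\begin{theorem}\label{thm:stoch}
In this model, let $\eps,\delta\in(0,1)$ and $L=\ln(5n/\delta)$.
\begin{enumerate}
\item If $K\ge16L/\eps^2$, then for every $N\ge1$, with probability at least $1-\delta$,
\[
|\C|\le k_\eps+\frac1{\eps^2}\Big(15\,\R_0\sqrt{k_\eps}+\frac{4\|X(0)\|}{K}\Big)^2 .
\]
\item If $230^2L/\eps^2\le K\le N/2$, then with probability at least $1-\delta$,
\[
|\C|\le k_\eps+\frac1{\eps^2}\Big(300\sqrt{k_\eps}+\frac{8\|X(0)\|}{K}\Big)^2 .
\]
\end{enumerate}
\end{theorem}

Item~1 includes the individual-level contact process, $N=1$. In Item~2 the factor depends on neither $n$ nor $\R_0$, which matters on networks with large hubs. The constants have not been optimised.

\subsection{Proof of Theorem~\ref{thm:stoch}}

Let $\Sb$ attain $k=k_\eps$, and put $\U=\V\setminus\Sb$ and $m=|\C\cap\U|$. Then $\|B_{\U\U}\|\le1-\eps$ and $|\C|\le k+m$. For $i\in\V$ and $j\in\U$, define
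\[
v_i(t)=\int_0^tq_iX_i\,dt',\qquad
\Lambda_i(t)=\int_0^tq_iF_i\,dt',\qquad
h_j(t)=\int_0^tq_j\sum_{i\in\Sb}b_{ji}q_iX_i\,dt' .
\]
Thus $h_j$ is the exposure of $j$ to the set $\Sb$. A bar denotes the limit as $t\to\infty$. We first bound $m$ in terms of $\|\bar h\|$, and then bound $\|\bar h\|$. We assume $K\ge16L/\eps^2$ throughout.

We use the standard exponential martingale of counting processes~\cite{Bremaud}. Let $Z_l$ be finitely many counting processes with bounded intensities $\lambda_l$ and no common jumps, and let $c_l\in\mathbb R$. Then $\exp\sum_l\big(c_lZ_l(t)-(e^{c_l}-1)\int_0^t\lambda_l\big)$ is a martingale of mean one. By the maximal inequality, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:exp}
\sum_lc_lZ_l(t)\le L+\sum_l(e^{c_l}-1)\int_0^t\lambda_l\,dt'\qquad\text{for all }t\ge0 .
\end{equation}

\begin{lemma}\label{lem:spill}
With probability at least $1-ne^{-L}$, we have $\eps K\sqrt m\le4\|X(0)\|+5\|\bar h\|$.
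\end{lemma}
\begin{proof}
Put $\eta=\eps/4$. Since $(1+\eta)^2(1-\eps)\le1-\eps/2$, the matrix $\Gamma=(I-(1+\eta)^2B_{\U\U})^{-1}$ is symmetric and nonnegative, with $\|\Gamma\|\le2/\eps$. Fix $j\in\U$, let $e_j$ be the corresponding unit vector, and put
\[
p=\Gamma e_j,\qquad \psi=p-e_j=(1+\eta)^2B_{\U\U}\,p,\qquad \zeta=\eps^2/8 .
\]
Then $0\le\zeta\psi_l\le\zeta p_l\le\eta$ for all $l\in\U$.

Apply~\eqref{eq:exp} with weight $\zeta p_l$ on the infections at $l\in\U$, and weight $-\zeta\psi_l$ on the recoveries at $l$. The left side equals
\[
\zeta\big[p^\top(Y_\U(t)-X_\U(0))-\psi^\top(Y_\U(t)-X_\U(t))\big]\ge\zeta\big[Y_j(t)-p^\top X_\U(0)\big].
\]
The infection intensity at $l$ is at most $(B_{\U\U}X_\U)_l+\dot h_l$. For $0\le u\le\eta$ we have $e^u-1\le(1+\eta)u$ and $1-e^{-u}\ge u/(1+\eta)$. So the total integrand on the right side of~\eqref{eq:exp} is at most
\[
\zeta\Big[(1+\eta)\,p^\top(B_{\U\U}X_\U+\dot h)-\frac{\psi^\top X_\U}{1+\eta}\Big]=\zeta(1+\eta)\,p^\top\dot h .
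\]
A union bound shows that, with the stated probability,
\[
\bar Y_j\le\big[\Gamma\big(X_\U(0)+\tfrac54\bar h\big)\big]_j+8L/\eps^2\qquad\text{for all }j\in\U .
\]
For $j\in\C\cap\U$ we have $\bar Y_j\ge K$, while $8L/\eps^2\le K/2$. So the vector in square brackets has at least $m$ entries of size at least $K/2$. Taking norms gives $\sqrt m\,K/2\le\frac2\eps(\|X(0)\|+\frac54\|\bar h\|)$.
\end{proof}

\begin{lemma}\label{lem:cap}
With probability at least $1-2ne^{-L}$, every $i\in\V$ has $\bar v_i\le3K$ and, if $K\le N/2$, also $\bar\Lambda_i\le6K$.
\end{lemma}
\begin{proof}
Suppose that a counting process with intensity $\lambda$ never exceeds $K$. By~\eqref{eq:exp} with $c=-\ln2$, with probability at least $1-e^{-L}$ we have $\int_0^\infty\lambda\,dt\le2K\ln2+2L\le3K$. Apply this to the recoveries at $i$ before its isolation, which have intensity $q_iX_i$. Apply it also to the infections at $i$. If $K\le N/2$, their intensity is at least $\frac12q_iF_i$, because $X_i<K$ whenever $q_i=1$.
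\end{proof}

Item~1 of the theorem now follows. Indeed, $0\le\bar h\le B_{\U\Sb}\bar v_\Sb$, so $\|\bar h\|\le3K\R_0\sqrt k$, and we substitute this into Lemma~\ref{lem:spill}.

To remove $\R_0$ we use reciprocity once more. A population that exposes many others is infected by them in return, and is soon isolated. The difficulty is that the exposure may be spread so thinly that most of those exposed have no case at all. The return flow can therefore be estimated only in aggregate.

\begin{lemma}\label{lem:echo}
Let $K\le N/2$. On the event of Lemma~\ref{lem:cap}, and outside a further event of probability at most $2e^{-L}$,
\[
\|\bar h\|\le30K\sqrt k+23\sqrt{mKL}.
\]
\end{lemma}
\begin{proof}
If $k=0$ then $\bar h=0$, so assume $k\ge1$. Put $H=6K$. On the event of Lemma~\ref{lem:cap}, $\bar h_j\le\bar\Lambda_j\le H$ for all $j\in\U$.

\emph{Step 1: marked cases.} The infection intensity at $j\in\U$ is at least $\frac12\dot h_j$. Split these infections into a channel of intensity $\frac12\dot h_j$ and a remainder. We use the random time change representation~\cite[Chapter~6]{EK}, in which each channel is an independent unit-rate Poisson process evaluated at its integrated intensity. Attach to each Poisson point, and to each initial case, an independent unit-rate exponential infectious period. By memorylessness, this constructs a process with the required law.

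Call a case \emph{marked} if it arrives through the first channel and its infectious period exceeds one. The number of marked cases at $j$ by time $t$ is $P_j(h_j(t))$, where the $P_j$ are independent Poisson processes of rate $\mu=1/(2e)$. For $y\in[0,\infty)^{\U}$ define
\[
Q(y)=\sum_{j\in\U}\int_0^{y_j}P_j(u)\,du ,
\]
which is nondecreasing in each coordinate.

\emph{Step 2: an upper bound on $Q(\bar h)$.} Suppose that $q_j(t)=1$. Each marked case at $j$ is either still infected or has contributed at least one to $v_j(t)$. Hence $P_j(h_j(t))\le X_j(t)+v_j(t)$. Also, $q_i(t)=1$ implies $\sum_jb_{ij}v_j(t)=\Lambda_i(t)$ and $X_i(t)<K$. By a change of variables and the symmetry of $B$,
\begin{align}
Q(\bar h)&=\sum_{j\in\U}\int_0^\infty P_j(h_j)\,\dot h_j\,dt
=\sum_{i\in\Sb}\int_0^\infty q_iX_i\sum_{j\in\U}b_{ij}\,q_jP_j(h_j)\,dt\nonumber\\
&\le\sum_{i\in\Sb}\int_0^\infty q_iX_i\,(F_i+\Lambda_i)\,dt
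\le\sum_{i\in\Sb}(K+\bar v_i)\bar\Lambda_i\le24kK^2 .\label{eq:Qup}
\end{align}

\emph{Step 3: a lower bound on $Q$ at a fixed point.} Let $y\in[0,H]^\U$ be deterministic. A point $u$ of $P_j$ contributes $(y_j-u)_+$ to $Q(y)$. The Laplace functional of a Poisson process, and the bound $1-e^{-z}\ge z/2$ on $[0,1]$, give
\[
\mathbb E\,e^{-Q(y)/H}=\exp\Big(-\mu\sum_j\int_0^{y_j}(1-e^{-u/H})\,du\Big)\le\exp\Big(-\frac{\mu\|y\|^2}{4H}\Big).
\]
By Markov's inequality, for every $z>0$,
\begin{equation}\label{eq:Qlow}
\mathbb P\Big(\frac\mu4\|y\|^2\ge Q(y)+Hz\Big)\le e^{-z}.
\end{equation}

\emph{Step 4: approximation of $\bar h$.} The vector $\bar h$ depends on the processes $P_j$, so we approximate it from a small deterministic family. For $i\in\Sb$ let
\[
\mathcal G_i=\{0\}\cup\Big\{\frac{lH}{n^2b_{ji}}:\ j\in\U,\ b_{ji}>0,\ l=1,\dots,n^2\Big\}.
\]
For an integer $m'\ge0$, let $\mathcal Y_{m'}$ consist of those $y\in[0,H]^\U$ that can be built as follows. Choose $m'$ coordinates and give them values in $\{0,H/n,2H/n,\dots,H\}$. Then choose $\tilde v_i\in\mathcal G_i$ for each $i\in\Sb$, and put $y_j=\sum_{i\in\Sb}b_{ji}\tilde v_i$ in all other coordinates. We have
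\[
|\mathcal Y_{m'}|\le(n^3+1)^k\big(n(n+1)\big)^{m'}\le(2n)^{3(k+m')}\le e^{3(k+m')L}.
\]
Apply~\eqref{eq:Qlow} with $z=4(k+m')L$. Outside an event of probability at most $\sum_{m'\ge0}e^{-(k+m')L}\le2e^{-L}$,
\begin{equation}\label{eq:unif}
\frac\mu4\|y\|^2\le Q(y)+24(k+m')KL\qquad\text{for all }m'\ge0\text{ and }y\in\mathcal Y_{m'} .
\end{equation}

For the $m$ isolated populations $j\in\U$, let $y_j$ be $\bar h_j$ rounded down to a multiple of $H/n$. For $i\in\Sb$, let $\tilde v_i$ be the largest element of $\mathcal G_i$ not exceeding $\bar v_i$, and put $y_j=\sum_{i\in\Sb}b_{ji}\tilde v_i$ for the other $j\in\U$. Such a population is never isolated, so $\bar h_j=\sum_{i\in\Sb}b_{ji}\bar v_i\le H$. The choice of $\mathcal G_i$ then gives $0\le b_{ji}(\bar v_i-\tilde v_i)\le H/n^2$ for each $i\in\Sb$. Thus $y\in\mathcal Y_m$ and $0\le\bar h_j-y_j\le H/n$ for all $j\in\U$.

Since $Q(y)\le Q(\bar h)$, and $24\cdot4/\mu=192e<23^2$, the bounds~\eqref{eq:Qup} and~\eqref{eq:unif} give
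\[
\|y\|^2\le23^2\big(kK(K+L)+mKL\big).
\]
As $L\le K/16$, it follows that $\|y\|\le24K\sqrt k+23\sqrt{mKL}$. Finally, $\|\bar h-y\|\le H\le6K\sqrt k$.
\end{proof}

We can now prove Item~2 of the theorem. The conclusions of Lemmas~\ref{lem:spill}--\ref{lem:echo} hold together with probability at least $1-5ne^{-L}=1-\delta$. The condition $K\ge230^2L/\eps^2$ gives $23\sqrt{mKL}\le\eps K\sqrt m/10$. Hence
\[
\eps K\sqrt m\le4\|X(0)\|+150K\sqrt k+\tfrac12\eps K\sqrt m ,
\]
and so $\eps\sqrt m\le300\sqrt k+8\|X(0)\|/K$. Since $|\C|\le k+m$, the proof is complete. \qed

\section{Conclusion}\label{sec:con}

On a reciprocal network, nodes that observe only their own infections can eliminate an SIS epidemic and decide which of them should intervene. Up to an explicit additive term, their cost is within a factor $1+1/\eps$ of the best static allocation with margin $\eps$. No deterministic decentralised law shared by all nodes has a smaller factor. In the stochastic model of Section~\ref{sec:stoch}, a case-count trigger with a suitable threshold attains a factor $O(\eps^{-2})$.

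Three questions remain. We do not know whether randomisation improves the factor on constant reciprocal networks. We have not determined the best dependence on $\eps$ in finite populations, or treated populations of unequal size there. Finally, our interventions are never relaxed, and it is open whether local rules for lifting them can retain a comparable guarantee.

\end{document}
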